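\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newdefinition{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Low-regret learning of Nash equilibria under arbitrary loss of bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies repeated concave games in which each player is only guaranteed to observe its payoff infinitely often. Outages may have any length and may depend on past play. We show that whether low-regret players can learn the equilibrium depends on one resource: a public random signal, which carries no information about the game or the losses. Without it they cannot. For any independently randomizing rules with average regret at most $1/10$, there are a two-player strongly monotone quadratic game and a loss process under which play does not converge. For no-regret rules the losses can be fixed in advance. With the signal, for every $\eps>0$ there is a payoff-based rule that has average regret at most $\eps$ against all opponents, and whose mixed play converges almost surely to the exact Nash equilibrium of every strictly monotone game. Its core is a chain of bandit gradient learners, each attracted to its predecessor. We measure time in sweeps, which are intervals in which every player observes at least one payoff. The chain alone reaches an $\eps$-equilibrium of any monotone game in polynomially many sweeps. In strongly monotone games it comes within distance $\eps$ after $\widetilde{\mathcal O}(\eps^{-4})$ sweeps, and this exponent is optimal even without loss. Finally, we prove that such finite-time guarantees are incompatible with exactly vanishing regret.
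\end{abstract}
\end{frontmatter}

\section{Introduction}

Online learning describes an agent that acts repeatedly without a model of its environment and adjusts its actions from feedback. Its usual benchmark is \textit{regret}, the amount by which the best fixed action would have done better \cite{zink}. When several learners interact, they play a repeated game. One then asks two things of a learning rule: low regret whatever the others do, and convergence to a Nash equilibrium when everybody uses it.

Often a player sees only the value of its own payoff, which is called \textit{bandit feedback}. Bravo et al.\ \cite{bravo} showed that one-point gradient estimates \cite{fkm} achieve both goals in strictly monotone games. In strongly monotone games, the squared distance to equilibrium after $K$ rounds can be made of order $K^{-1/2}$ \cite{ba,dfr}, and this exponent is optimal \cite{shamir}.

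Feedback can also be \textit{lost}. Zhou et al.\ \cite{zhou} treated random loss of gradients. Liu, Lei, Yi and Hong \cite{liu}, whose paper is our starting point, let the bandit feedback reach player $i$ independently in each round with a fixed probability $p_i$. They obtained sublinear regret, almost sure convergence in strictly monotone games even for unknown $p_i$, and a mean-square rate of at best $K^{-1/3}$. Their motivation comes from interrupted channels, mobility and privacy. Losses with these causes are seldom independent or stationary. A provider in a fog computing network may be cut off for hours while its competitors, who are not told, keep learning. The convergence proofs above do not cover this case, because they rely on the players' update frequencies having fixed ratios.

Other work on irregular feedback restricts either the schedule or the game. In delay models every observation eventually arrives. H\'eliou et al.\ \cite{heliou} limit the growth of the delays, and the self-play bounds of Esposito et al.\ \cite{espo} grow with the number of outstanding gradients. Wang et al.\ \cite{wang} assume that everybody updates in every window of a fixed length and that the game is quasidominant. Unrestricted schedules are classically handled by contraction in a maximum norm \cite{bt}, which means that the players are weakly coupled. Scutari et al.\ \cite{scutari} reach monotone games by solving proximal subproblems asynchronously, but the players must coordinate the passage from one subproblem to the next. On the negative side, Jaggard et al.\ \cite{jaggard} prove non-convergence under asynchrony for a class of bounded-recall dynamics with several limit states. Their theorem does not concern general learners or a unique equilibrium.

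We ask whether low-regret players can learn the equilibrium of a monotone game when \textit{nothing is assumed about the length or frequency of outages}. Our contributions are as follows.
\begin{enumerate}[1)]
\item With a public random signal the answer is yes. For every $\eps>0$ we give a rule with average regret at most $\eps$ that converges to the exact equilibrium of every strictly monotone game (Theorems~\ref{t:reg} and~\ref{t:conv}).
\item A simple part of this rule, OGD-chain, has polynomial finite-time guarantees in all monotone games. In strongly monotone games it attains the optimal lossless exponent, with rounds replaced by sweeps (Theorem~\ref{t:rate}).
\item Without the signal the answer is no, even for rules with unlimited memory, private randomization and a common clock (Theorem~\ref{t:imp}).
\item The regret tolerance $\eps>0$ is necessary for the finite-time guarantees, even with the signal (Theorem~\ref{t:tol}).
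\end{enumerate}

Several ingredients have precedents. Public signals were used to learn correlated behavior in \cite{cigler,borowski}. That a proximal term \cite{rock} makes a game contractive is the basis of \cite{scutari}. Updating all stages of a trajectory in parallel is the idea of waveform relaxation \cite{bt}. Randomly shifted rounding comes from \cite{saks,ilps}. The tests in Section~\ref{s:tests} are related to regret testing \cite{fy} and to the spreading of discontent in \cite{myp}.

Section~\ref{s:form} gives the model and Section~\ref{s:alg} the algorithms. The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:proof}. Section~\ref{s:fog} returns to fog computing, and Section~\ref{s:conc} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm and $P_{\mathcal X}$ is the projection onto $\mathcal X$. The letter $C$ and the symbols $\mathcal O,\Theta$ stand for constants that depend only on the quantities in Assumption~\ref{a:game} and on the modulus of strong monotonicity. The symbol $\widetilde{\mathcal O}$ also hides logarithms.

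\section{Problem formulation}\label{s:form}

\subsection{Repeated Concave Games}

Player $i\in\{1,\dots,N\}$ has an action set $\A_i\subset\mathbb R^{d_i}$ and a utility $u_i$ on $\A=\prod_i\A_i$. Write $g_i=\nabla_{a_i}u_i$ and $g=(g_1,\dots,g_N)$.

\begin{ass}\label{a:game}
Each of the $N$ sets $\A_i$ is compact and convex, and contains a ball of radius $r$ with center $c_i$. The set $\A$ has dimension $d$ and diameter $D$. Each $u_i$ is continuous, and is concave and continuously differentiable in $a_i$. The map $g$ is $L$-Lipschitz, and $\|g\|\le G$. When the profile $a_k$ is played in round $k$, the payoff $\hat u_{i,k}$ lies in $[-U,U]$ and has mean $u_i(a_k)$, conditionally on everything that precedes it.
\end{ass}

\subsection{Arbitrary Loss}

Round $k$ begins with a \textit{public signal} $s_k$, seen by all players. The signals are i.i.d. Each player then makes a fresh private random draw and chooses $a_{i,k}$. Finally, player $i$ observes $\hat u_{i,k}$ if $I_i^k=1$, and observes nothing if $I_i^k=0$. In the first case we say that $i$ is \textit{served}.

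A \textit{rule} chooses $a_{i,k}$ as a measurable function of $k$, the signals so far, and the player's own draws and observations. It may depend on the action sets and on the constants in our assumptions, but not otherwise on the utilities. A rule is \textit{independent} if it ignores the signals.

Let $\F_k$ contain everything that happened before round $k$, including private draws, together with any coins the environment uses to decide the losses of round $k$. The signal and the private draws of round $k$ are independent of each other and of $\F_k$. A \textit{loss process} is any family of $\F_k$-measurable indicators $I_i^k$. This includes the model of \cite{liu}, Markov channels, deterministic patterns, and adversaries who see the whole past.

\begin{ass}\label{a:fair}
The loss process is \textit{fair}: almost surely, every player is served infinitely often.
\end{ass}

A \textit{sweep} is an interval of rounds in which every player is served at least once. When we count sweeps, we count disjoint ones. The players do not know when a sweep ends.

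\subsection{Regret of a Learning Rule}

A player cannot react to opponents that it never observes, so we measure regret on the rounds $k_1<k_2<\cdots$ in which it is served:
\[
\Reg_i(n)=\max_{a\in\A_i}\sum_{t=1}^n\big[u_i(a,a_{-i,k_t})-u_i(a_{k_t})\big].
\]
Under i.i.d.\ loss that the opponents cannot foresee, $\Reg_i(n)/n$ is asymptotically the usual average regret over all rounds, by the law of large numbers. The following terminology is adapted from \cite{fl}.

\begin{defn}
A rule is \textit{$\eps$-consistent} if, for every loss process and all opponents, $\limsup_n\Reg_i(n)/n\le\eps$ almost surely on the event that $i$ is served infinitely often. The opponents may use $\F_k$ and $s_k$, but not the current private draw of $i$. A $0$-consistent rule is called \textit{no-regret}.
\end{defn}

\section{Online learning with arbitrary loss}\label{s:alg}

\subsection{Learning Process}

We use the one-point estimator of \cite{fkm,bravo,liu}. To \textit{perturb $x\in\A_i$ with radius $\delta\le r$}, player $i$ draws $\lambda$ uniformly from the unit sphere. Its action, and its gradient estimate if it is served, are
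\begin{equation}\label{e:est}
a_{i,k}=x+\delta\Big(\lambda-\frac{x-c_i}{r}\Big),\qquad
\hat g=\frac{d_i}{\delta}\,\hat u_{i,k}\,\lambda .
\end{equation}

In OGD-chain, player $i$ keeps a \textit{source} $x_i^0\in\A_i$ and $H$ \textit{copies} $x_i^1,\dots,x_i^H\in\A_i$. The signal equals $s\in\{1,\dots,H\}$ with probability $\pi_s>0$, and it selects the copy to be played. Copy $s$ follows its gradient estimate and is pulled toward a rounded value of its predecessor.

The rounding map $Q_i^s$ sends a point to a nearest point of the lattice $(\varrho_s/\sqrt d)(\mathbb Z^{d_i}+o_i^s)$. The offset $o_i^s$ is drawn once, privately and uniformly from $[0,1)^{d_i}$. If $\varrho_s=0$, then $Q_i^s$ is the identity. We always take $\varrho_0=0$. The joint map $Q^s=(Q_i^s)_i$ moves a profile by at most $\varrho_s$.

Given $\alpha_s\in(0,1]$ and $\delta\in(0,r]$, put
\[
\mu=4\sqrt N L,\qquad \ell_{s,n}=\log(n+16/\alpha_s^2),\qquad \gamma_{s,n}=\alpha_s/\ell_{s,n}^2 .
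\]
The radii are either \textit{constant}, $\delta_{s,n}=\delta$, or \textit{vanishing}, $\delta_{s,n}=\delta\,\ell_{s,n}^{-1/4}$.

\begin{algorithm}[h]\caption{OGD-chain, round $k$ of player $i$}\label{alg}
1: observe $s=s_k$; let $n-1$ be the number of earlier updates of $x_i^s$\\
2: play $x_i^s$ perturbed with radius $\delta_{s,n}$\\
3: \textbf{if} $I_i^k=1$, form $\hat g$ by \eqref{e:est} and update
\[
x_i^s\leftarrow P_{\A_i}\Big(x_i^s+\gamma_{s,n}\big(Q_i^{s-1}(x_i^{s-1})-x_i^s+\hat g/\mu\big)\Big)
\]
\end{algorithm}

Because of the signal, copy $s$ always meets copy $s$ of the other players, however far apart their update counts are. The pull makes the game among these copies a contraction, which tolerates any order of updates. The chain therefore settles, one copy after another, on an approximate trajectory of the proximal point method.

\subsection{Learning the Source}\label{s:tests}

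A fixed source leaves a small permanent error. The following extension, \textit{OGD-chain with tests}, removes it. Fix $\eps\in(0,U]$. Let $Z_m$ be a product of finite $1/m$-nets of the sets $\A_i$.

\begin{itemize}
\item \textbf{(Signal)} With probability $1-\eps/(4U)$, the signal is uniform on $\{1,\dots,H\}$, where $H=\lceil\mu D^2/\eps\rceil$. The players then run a round of Algorithm~\ref{alg} with $\varrho_s=0$, $\alpha_s=1$, $\delta=r$ and vanishing radii. Otherwise the signal is a \textit{test} $(m,z,t,w)$. Its \textit{order} $m\ge1$ has probability $2^{-m}$. Given $m$, the triple $(z,t,w)$ is uniform on $Z_m\times\{0,\dots,N(N+1)-1\}\times Z_m$.

\item \textbf{(Play)} For each pair $(m,z)$, player $i$ has a \textit{depth}, initially $0$. It may also have \textit{retired} from some orders, initially from none. In the test $(m,z,t,w)$ it takes one of three \textit{roles}. If it has retired from $m$, it plays $x_i^0$. Otherwise it plays $z_i$ if its depth for $(m,z)$ is at least $t$, and $w_i$ if that depth is less than $t$. In the last two roles it perturbs with radius $r/m$.

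\item \textbf{(Trials)} For each $(m,z)$, a player that has not retired from $m$ runs successive trials at its current depth $t$. The $p$-th trial for $(m,z)$ collects, for every $w\in Z_m$, the next $\lceil 2^{m+p}(|Z_m|\,dUm^2/r)^2\rceil$ estimates $\hat g$ obtained under the signal $(m,z,t,w)$. Let $\bar g_w$ be their average. The trial \textit{succeeds} if
\[
\ip{\bar g_w}{a_i'-z_i}\le m^{-1/2}\qquad\text{for all }w\in Z_m,\ a_i'\in\A_i .
\]
After $2N$ successes at depth $t$, the depth becomes $t+1$.

\item \textbf{(Certification)} When its depth for $(m,z)$ reaches $N(N+1)$, player $i$ \textit{certifies} $z$. It sets $x_i^0=z_i$ and retires from all orders up to $m$. Its depths for these orders never change again.
\end{itemize}

A player that is late, or that rejects $z$, thus plays at random. Another player can advance past it only if $z_i$ is a good reply to everything it might do.

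\section{Main Results}\label{s:main}

\subsection{Regret Analysis}

Put $\Lambda=1+D/r$.

\begin{theorem}[Regret bound]\label{t:reg}
Let Assumption~\ref{a:game} hold, let $u_i$ be $\beta$-strongly concave in $a_i$ with $\beta\ge0$, and let $\pi_{s+1}\le(1+\beta/\mu)\pi_s$ for $s<H$. Then OGD-chain is $\eps$-consistent for player $i$ with
\[
\eps=\frac{\mu D^2\pi_1}{2}+\mu D\sum_{s=1}^H\pi_s\varrho_{s-1}+(G+LD)\Lambda\delta .
\]
With vanishing radii the last term can be omitted. The bound remains true if the source changes over time in an $\F_k$-measurable way.
\end{theorem}

\subsection{Convergence Analysis}

Under Assumption~\ref{a:game}, Nash equilibria exist, and they are the solutions $a^*$ of
\begin{equation}\label{e:vi}
\ip{g(a^*)}{a-a^*}\le0\qquad\text{for all }a\in\A .
\end{equation}
The game is \textit{$\beta$-strongly monotone} if $\ip{g(a)-g(a')}{a-a'}\le-\beta\|a-a'\|^2$ for all $a,a'$, with $\beta>0$. It is \textit{monotone} if this holds with $\beta=0$, and \textit{strictly monotone} if the left side is negative whenever $a\ne a'$. A strictly monotone game has a unique equilibrium $a^*$. We measure the distance of the current mixed play from it by
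\[
\Err_k=\big(\E[\|a_k-a^*\|^2\mid\F_k]\big)^{1/2}.
\]
This quantity refers to the actions actually played, so it includes all exploration.

\begin{theorem}[Almost sure convergence]\label{t:conv}
Under Assumption~\ref{a:game}, OGD-chain with tests is $\eps$-consistent. If the game is strictly monotone, all players use this rule, and Assumption~\ref{a:fair} holds, then $\Err_k\to0$ almost surely. In particular, $\E\|a_k-a^*\|^2\to0$.
\end{theorem}

\subsection{Rate Analysis}

The tests search a grid, and we claim no useful rate for them. At a prescribed accuracy they are not needed. Let $\Gap(a)=\max_{a'\in\A}\ip{g(a)}{a'-a}$. By concavity, this bounds the sum of the players' gains from unilateral deviations.

\begin{theorem}[Finite-time bounds]\label{t:rate}
Let Assumptions~\ref{a:game} and~\ref{a:fair} hold, and let $\eps,\zeta\in(0,1)$. In each case below, OGD-chain can be tuned, without knowledge of $K$ or of the loss process, so that it is $\eps$-consistent and the stated guarantee holds when all players use it.
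\begin{enumerate}[(i)]
\item Suppose the game is monotone. For each $K$, with probability at least $1-\zeta$: if the first $K$ rounds contain $C\zeta^{-2}\eps^{-16}\log^3\frac{2K}{\eps\zeta}$ sweeps, then $\E[\Gap(a_k)\mid\F_k]\le\eps$ for all $k>K$.
\item Suppose the game is $\beta$-strongly monotone. For each $K$, with probability at least $1-\zeta$: if the first $K$ rounds contain $C\zeta^{-2}\eps^{-4}\log^8\frac{2K}{\eps\zeta}$ sweeps, then $\Err_k\le\eps$ for all $k>K$.
\end{enumerate}
In both cases the accuracy bound also holds almost surely for all sufficiently large $k$, however rare the sweeps are.
\end{theorem}

\begin{rem}
The exponent $4$ is optimal even for one player and no loss, by a standard two-point argument (cf.\ \cite{shamir}). On $[-1,1]$, the utilities $-x^2/2\pm(\eps^2/2)\sin(x/\eps)$ have second derivatives in $[-3/2,-1/2]$. Their maximizers are more than $0.8\eps$ apart, while their values differ by at most $\eps^2$. For small $\eps$ and observations in $\{-1,1\}$, each round contributes $\mathcal O(\eps^4)$ to the relative entropy. Accuracy $\eps/3$ with probability $2/3$ therefore takes $\Omega(\eps^{-4})$ rounds. We have not optimized the exponent in (i) or the dependence on $\zeta$.
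\end{rem}

\begin{rem}
In the model of \cite{liu}, put $p=\min_ip_i$. A block of $\lceil p^{-1}\log(2N)\rceil$ rounds is a sweep with probability at least $1/2$. At fixed confidence, and with $\eps$ tuned to $pK$, part (ii) gives squared error $\widetilde{\mathcal O}((pK)^{-1/2})$.
\end{rem}

\subsection{Necessity of the Signal and of the Tolerance}

Fix $\beta=1/32$. For $\theta\in\{-1/4,1/4\}$, consider the game on $[-1,1]^2$ with
\begin{equation}\label{e:g2}
u_1(x,y)=x(y-\theta)-\tfrac\beta2x^2,\qquad u_2(x,y)=-xy-\tfrac\beta2y^2 ,
\end{equation}
and with observed payoffs in $\{-2,2\}$. It is $\beta$-strongly monotone.

\begin{theorem}[Independent learners fail]\label{t:imp}
Let both players in \eqref{e:g2} use independent rules.
\begin{enumerate}[(i)]
\item If the rules are $\frac1{10}$-consistent, then for one of the two values of $\theta$ there is a fair loss process with
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\|a_k-a^*\|^2\ge\frac1{10}.
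\]
\item If the rules are no-regret, then for one of the two values of $\theta$ there is a fair \emph{deterministic} loss pattern with $\limsup_k\E\|a_k-a^*\|^2\ge1/10$.
\end{enumerate}
\end{theorem}

Theorems~\ref{t:conv} and~\ref{t:imp}(i) concern the same model. For $0<\eps\le1/10$, they show that $\eps$-consistency and convergence under all fair loss processes can be achieved together with a public signal, and cannot be achieved together without one.

The last result shows that Theorem~\ref{t:rate}(ii) has no analogue for no-regret rules.

\begin{theorem}[No finite-time guarantee at zero regret]\label{t:tol}
Let three players with action sets $[-1,1]$ use no-regret rules, with or without a public signal. For every $K$ there are a $\frac1{64}$-strongly monotone game with $L=U=2$ and $G=3$, and a fair loss process that loses nothing in the first $K$ rounds, such that $\PP(\Err_k\ge1/64)\ge1/3$ for some $k>K$.
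\end{theorem}

\section{Proof of Main Results}\label{s:proof}

\subsection{Preliminary Analysis}

The indicator $I_i^k$ is $\F_k$-measurable. Hence, under Assumption~\ref{a:fair}, the signals in the rounds in which player $i$ is served are i.i.d.\ with their original law. In particular, every signal value recurs infinitely often in these rounds.

\begin{lemma}[\cite{fkm,bravo}]\label{l:est}
In \eqref{e:est} we have $a_{i,k}\in\A_i$, $\|a_{i,k}-x\|\le\Lambda\delta$ and $\|\hat g\|\le dU/\delta$. With $v$ uniform on the unit ball,
\[
\E[\hat g\mid\F_k,s_k,a_{-i,k}]=\E_v\,g_i\Big(x+\delta\Big(v-\frac{x-c_i}r\Big),a_{-i,k}\Big).
\]
\end{lemma}

We use two consequences. If the players perturb a profile $x$ with radii at most $\delta$, then $\E[\hat g\mid\F_k,s_k]$ is within $\sqrt NL\Lambda\delta$ of $g_i(x)$. If all radii equal $\delta$, this mean is a fixed $L$-Lipschitz function $g_i^\delta(x)$.

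Now fix a player $i$ and a copy $s$, and drop these indices. The $n$-th update has the form
\[
x_{n+1}=P_{\A_i}\big((1-\gamma_n)x_n+\gamma_n(f_n+\xi_n)\big),\qquad
f_n=Q_i^{s-1}(x_i^{s-1})+\E[\hat g\mid\F_k,s_k]/\mu .
\]
Here $\xi_n$ is a martingale difference with $\|\xi_n\|\le\sigma_n$, where $\sigma_n=\sigma\ell_n^{1/4}$ and $\sigma=2dU/(\mu\delta)$.

\begin{lemma}\label{l:track}
Let Assumptions~\ref{a:game} and~\ref{a:fair} hold. Let $f$ be a bounded $\F_1$-measurable vector, and put $e_n=\|x_n-P_{\A_i}(f)\|$. With probability at least $1-\alpha$, for all $n_0\le n$,
\begin{equation}\label{e:track}
e_{n+1}^2\le \exp\Big(-\frac12\sum_{t=n_0}^n\gamma_t\Big)e_{n_0}^2+3\max_{n_0\le t\le n}\|f_t-f\|^2+\frac{18\alpha\sigma^2}{\sqrt{\ell_{n_0}}}.
\end{equation}
Moreover, $\limsup_ne_n^2\le3\limsup_n\|f_n-f\|^2$ almost surely.
\end{lemma}

\begin{proof}
Let $\bar x=P_{\A_i}(f)$, so that also $\bar x=P_{\A_i}((1-\gamma_t)\bar x+\gamma_tf)$. Put $y_t=(1-\gamma_t)(x_t-\bar x)+\gamma_t(f_t-f)$. Then $e_{t+1}\le\|y_t+\gamma_t\xi_t\|$ and $\|y_t\|^2\le(1-\gamma_t)e_t^2+\gamma_t\|f_t-f\|^2$. With $M_t=2\ip{y_t}{\xi_t}-\|y_t\|^2/2$, we get
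\begin{align*}
e_{t+1}^2&\le(1+\gamma_t/2)\|y_t\|^2+\gamma_tM_t+\gamma_t^2\sigma_t^2\\
&\le(1-\gamma_t/2)e_t^2+\gamma_t\big(\tfrac32\|f_t-f\|^2+M_t+\gamma_t\sigma_t^2\big).
\end{align*}
Unroll this from $n_0$ to $n$. The last bracket receives the weight $\omega_t=\gamma_t\prod_{j=t+1}^n(1-\gamma_j/2)$, and $\sum_t\omega_t\le2$. The shift $16/\alpha^2$ in $\ell_t$ gives $1/\gamma_{t+1}-1/\gamma_t\le1/2$, and hence $\omega_t\le\gamma_n$.

Let $\tau=1/(4\gamma_n\sigma_n^2)$. By Hoeffding's lemma, the conditional mean of $\exp(\tau\omega_tM_t)$ is at most
\[
\exp\big((2\tau^2\omega_t^2\sigma_t^2-\tau\omega_t/2)\|y_t\|^2\big)\le1 .
\]
Therefore, except with probability $e^{-4\ell_n}$,
\[
\sum_{t=n_0}^n\omega_tM_t\le4\ell_n/\tau=16\alpha\sigma^2/\sqrt{\ell_n}.
\]
Also $\sum_t\omega_t\gamma_t\sigma_t^2\le2\alpha\sigma^2/\sqrt{\ell_{n_0}}$. This proves \eqref{e:track} for one pair $(n_0,n)$. The failure probabilities sum to at most $\sum_nn(n+16/\alpha^2)^{-4}\le\alpha$.

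By the Borel--Cantelli lemma, almost surely \eqref{e:track} holds whenever $n_0$ is large. Since $\sum_t\gamma_t=\infty$, the last claim follows by letting $n\to\infty$ and then $n_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:reg}}

\begin{proof}
Drop the index $i$ from the copies and fix $a\in\A_i$. At the start of each round, define for every $s$
\[
\psi^s=\mu\ip{x^s-Q^{s-1}(x^{s-1})}{a-x^s}-\tfrac\beta2\|a-x^s\|^2 .
\]
Consider a round in which $i$ is served and the signal is $s$. Let $\bar g$ be the conditional mean in Lemma~\ref{l:est}, and put $h=\hat g+\mu(Q^{s-1}(x^{s-1})-x^s)$. Strong concavity and Lemma~\ref{l:est} give
\begin{align*}
u_i(a,a_{-i,k})-u_i(a_k)&\le\ip{\bar g}{a-x^s}-\tfrac\beta2\|a-x^s\|^2+(G+LD)\Lambda\delta_{s,n}\\
&=\ip h{a-x^s}+\ip{\bar g-\hat g}{a-x^s}+\psi^s+(G+LD)\Lambda\delta_{s,n}.
\end{align*}
We sum this over the first $n$ rounds in which $i$ is served.

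Copy $s$ takes projected steps of size $\gamma_{s,t}/\mu$ along the vectors $h$. By the usual telescoping bound \cite{zink}, its terms $\ip h{a-x^s}$ sum to at most
\[
\frac{\mu D^2}{2\gamma_{s,n}}+\sum_{t\le n}\mathcal O(\gamma_{s,t}\delta_{s,t}^{-2})=o(n).
\]

Next, $\ip{\bar g-\hat g}{a-x^{s_k}}+\psi^{s_k}-\sum_s\pi_s\psi^s$ is affine in $a$, because the terms $\|a\|^2$ cancel. Its coefficients are martingale differences that grow at most logarithmically. Their sum is therefore almost surely $o(n)$, uniformly in $a$.

It remains to bound $\sum_s\pi_s\psi^s$. Put $\Delta_s=\|a-x^s\|^2$. Since $2\ip{x^s-x^{s-1}}{a-x^s}\le\Delta_{s-1}-\Delta_s$,
\[
\sum_s\pi_s\psi^s\le\frac12\sum_s\pi_s\big(\mu\Delta_{s-1}-(\mu+\beta)\Delta_s\big)+\mu D\sum_s\pi_s\varrho_{s-1}.
\]
Because $\mu\pi_{s+1}\le(\mu+\beta)\pi_s$, the first term on the right is at most $\mu\pi_1D^2/2$. This holds in every round and for every value of the source, which proves the theorem.
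\end{proof}

\subsection{Proof of Theorem~\ref{t:conv}}

\begin{proof}
To apply Theorem~\ref{t:reg} and Lemma~\ref{l:track} to the rounds of Algorithm~\ref{alg}, regard the tests as lost rounds and include the coin that selects them in $\F_k$. The rounds of Algorithm~\ref{alg} then contribute average regret at most $\mu D^2/(2H)\le\eps/2$. Tests have frequency $\eps/(4U)$ and cost at most $2U$ each. So the rule is $\eps$-consistent. We prove convergence in four steps.

\textit{Step 1: what a player has verified when it gains depth.}
By Chebyshev's inequality, an average $\bar g_w$ differs from the average of its conditional means by more than $1/m$ with probability at most $2^{-m-p}|Z_m|^{-2}$. This is summable over $i,m,z,p,w$. Almost surely, then, there is an $m_0$ such that no such error occurs at orders $m\ge m_0$. We argue on such a sample path.

Suppose that player $j$ leaves depth $t$ for $(m,z)$, where $m\ge m_0$. For these values of $(m,z,t)$, each other player changes role at most twice. So no role changes during at least one of the $2N$ successful trials.

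Let $a\in\A$ and $\eta\ge0$ be such that, during that trial, every player $l$ whose role is to play $z_l$ has $\|z_l-a_l\|\le\eta$, and every retired player $l$ has $\|x_l^0-a_l\|\le\eta$. Apply the success condition to the point $w\in Z_m$ nearest to $a$. By Lemma~\ref{l:est}, $\bar g_w$ is within $C(\eta+1/m)$ of $g_j(a)$. Since $j$ itself plays $z_j$,
\begin{equation}\label{e:star}
\ip{g_j(a)}{a_j'-a_j}\le m^{-1/2}+C(\eta+1/m)\qquad\text{for all }a_j'\in\A_j .
\end{equation}

\textit{Step 2: certifications of high order are accurate.}
When player $i$ certifies $z$ at order $m$, call $\|z_i-a_i^*\|$ the \textit{error} of the certification. Call the number of players that retired from $m$ in earlier rounds its \textit{rank}. We prove, by induction on $p<N$, that the errors of rank-$p$ certifications tend to $0$ as their order tends to infinity.

Take a certification of rank $p$ and order $m$. Any source that a retired player $l$ has so far played in a test of order $m$ came from an earlier certification by $l$, of some order $m'\ge m$. The players that had retired from $m'$ before it had also retired from $m$, and they do not include $l$. That certification therefore has rank less than $p$. By induction, all these sources are within $o(1)$ of $a_l^*$ as $m\to\infty$. For $p=0$ there are no such sources.

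Suppose the claim fails at rank $p$. Then there is a sequence of such certifications, all by one player $i$, with $m\to\infty$, $z\to\bar z$ and $\bar z_i\ne a_i^*$. Let $\mathcal W=\{l:\bar z_l\ne a_l^*\}$.

Fix one certification in the sequence. Let $\Phi(k)$ be the largest depth for $(m,z)$ in $\mathcal W$ at the end of round $k$. Up to the certification, $\Phi$ rises from $0$ to $N(N+1)$. Cut this period at the rounds in which a member of $\mathcal W$ retires from $m$. There are at most $N$ pieces, so $\Phi$ rises by at least $N+1$ in one piece $(k',k'']$.

At least $N$ integers lie strictly between $\Phi(k')$ and $\Phi(k'')$. At most $N-1$ of them are depths of members of $\mathcal W$ at the end of round $k''$. Choose one, $t$, that is not. Let $\mathcal C\ne\emptyset$ consist of the members of $\mathcal W$ whose depth then exceeds $t$. We record three facts.
\begin{itemize}
\item Every member of $\mathcal C$ has left depth $t$ by the end of round $k''$.
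\item No member of $\mathcal C$ retires from $m$ before the end of round $k''$. Indeed, it would have retired by round $k'$, and its depth would have stayed at most $\Phi(k')<t$.
\item Members of $\mathcal W\setminus\mathcal C$ have depth less than $t$. So up to round $k''$ they never take the role of playing $z_l$ in a test $(m,z,t,\cdot)$.
\end{itemize}
Pass to a subsequence on which $\mathcal C$ is constant, and put $a=(\bar z_{\mathcal C},a^*_{-\mathcal C})$. In the depth-$t$ trials of any $j\in\mathcal C$, a player that plays $z_l$ lies in $\mathcal C$ or outside $\mathcal W$, so $z_l\to a_l$. A retired player lies outside $\mathcal C$, so its source tends to $a_l^*=a_l$. Thus \eqref{e:star} holds with $\eta\to0$ for every $j\in\mathcal C$.

Taking $a_j'=a_j^*$ and summing over $\mathcal C$ gives $\ip{g(a)}{a^*-a}\le0$. Together with \eqref{e:vi}, this gives $\ip{g(a)-g(a^*)}{a-a^*}\ge0$. Since $a\ne a^*$, strict monotonicity is contradicted.

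\textit{Step 3: everybody certifies infinitely often.}
Suppose the set $\mathcal B$ of players that certify only finitely often is nonempty. The other players eventually retire from every order, and by Step~2 their sources converge to their equilibrium actions. Choose a large $m\ge m_0$ from which no member of $\mathcal B$ ever retires. Let $z\in Z_m$ be nearest to $a^*$.

The depths of the members of $\mathcal B$ for $(m,z)$ are eventually constant. Let $i\in\mathcal B$ have the smallest final depth $t$. From some time on, in every test $(m,z,t,w)$, each $l\in\mathcal B$ perturbs $z_l$ and every other player $l$ plays within $1/m$ of $a_l^*$. In each later trial of $i$, every $\bar g_w$ is then within $C/m$ of $g_i(a^*)$. By \eqref{e:vi}, $\ip{\bar g_w}{a_i'-z_i}\le C/m\le m^{-1/2}$. By fairness every trial ends, so $i$ leaves depth $t$. This is a contradiction, and hence $x^0\to a^*$.

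\textit{Step 4: the chain follows its source.}
Suppose $x^{s-1}\to a^*$, and let $E=\max_l\|x_l^s-a_l^*\|$ in the current round. Apply Lemma~\ref{l:track} with $f=a_i^*+g_i(a^*)/\mu$, whose projection is $a_i^*$. The radii of all players vanish, so
\[
\|f_n-f\|\le\sqrt NLE/\mu+o(1)=E/4+o(1).
\]
Therefore $\limsup E^2\le\frac3{16}\limsup E^2$, and $x^s\to a^*$. By induction all copies converge to $a^*$. For each $m$, the profile played in tests of order at most $m$ is eventually $x^0$, and the remaining tests have probability at most $2^{-m}$. It follows that $\Err_k\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

We use a fixed source, constant radii, and $\varrho_s\in(0,D]$ for $s\ge1$. Put
\[
\nu_s=\frac{\zeta\varrho_s}{4Hd^{3/2}},\qquad
\alpha_s=\min\Big\{\frac{\nu_s^2}{72\sigma^2},\frac{\zeta}{4NH}\Big\},\qquad
\delta'=\sqrt N\Lambda\delta .
\]
Define $\bar x^0=x^0$ and, recursively,
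\begin{equation}\label{e:fix}
\bar x^s=P_{\A}\big(Q^{s-1}(\bar x^{s-1})+g^\delta(\bar x^s)/\mu\big).
\end{equation}
As a function of $\bar x^s$, the right side is a $\frac14$-contraction in the norm $\max_i\|x_i\|$. So $\bar x^s$ is well defined, and it depends only on the offsets of the copies before $s$.

\begin{lemma}\label{l:settle}
Almost surely $x^s\to\bar x^s$ for every $s$. For each $K$, with probability at least $1-\zeta$, the following holds. If the first $K$ rounds contain
\begin{equation}\label{e:R}
R=\sum_{s=1}^H\Big\lceil2\log_2\frac D{\nu_s}\Big\rceil W_s
\quad\text{sweeps, where}\quad
W_s=\Big\lceil\frac{12\ell_{s,K}^2}{\alpha_s\pi_s}\Big\rceil,
\end{equation}
then $\|x_i^s-\bar x_i^s\|\le\nu_s$ for all $i,s$ in all rounds $k>K$.
\end{lemma}

\begin{proof}
Let $E=\max_i\|x_i^s-\bar x_i^s\|$ in the current round. In Lemma~\ref{l:track}, take $f$ to be the $i$-th block of the argument of $P_{\A}$ in \eqref{e:fix}. Whenever
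\begin{equation}\label{e:anchor}
Q^{s-1}(x^{s-1})=Q^{s-1}(\bar x^{s-1}),
\end{equation}
we have $\|f_n-f\|\le E/4$. For $s=1$, \eqref{e:anchor} always holds.

If \eqref{e:anchor} holds eventually, then $\limsup E^2\le\frac3{16}\limsup E^2$, so $E\to0$. The offsets $o^s$ are independent of $\bar x^s$, so almost surely no coordinate of $\bar x^s$ lies on a rounding boundary. Then \eqref{e:anchor} holds eventually for $s+1$. This proves the first claim.

For the second claim we exclude three events.
\begin{itemize}
\item Some coordinate of some $\bar x^s$ is within $\nu_s$ of a rounding boundary. This has probability at most $\sum_s2d^{3/2}\nu_s/\varrho_s=\zeta/2$.
\item Inequality \eqref{e:track} fails for some $i,s$. This has probability at most $N\sum_s\alpha_s\le\zeta/4$.
\item For some $i,s$, a run of $W_s$ consecutive services of $i$, starting at one of its first $K$ services, has fewer than $\pi_sW_s/2$ signals equal to $s$. By Chernoff's bound, one run does so with probability at most $e^{-\pi_sW_s/8}\le e^{-4\ell_{s,K}}\le\alpha_s/K$. The total is at most $\zeta/4$.
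\end{itemize}

Suppose that, from some round on, \eqref{e:anchor} holds and $E\le B$, where $B\ge\nu_s$. Suppose also that $W_s$ further sweeps end by round $K$. During them every player updates copy $s$ at least $6\ell_{s,K}^2/\alpha_s$ times, so its step sizes sum to at least $6$. By \eqref{e:track}, in \emph{all} later rounds,
\[
E^2\le e^{-3}B^2+\tfrac3{16}B^2+\tfrac14\nu_s^2\le\tfrac12B^2 .
\]
Start with $B=D$. After $\lceil2\log_2(D/\nu_s)\rceil W_s$ sweeps we have $E\le\nu_s$ forever. Since the first event is excluded, \eqref{e:anchor} then holds forever for $s+1$. Induction on $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $p^s=Q^{s-1}(\bar x^{s-1})+(g^\delta(\bar x^s)-g(\bar x^s))/\mu$. Then $\|p^s-\bar x^{s-1}\|\le\varrho_{s-1}+\delta'$, and \eqref{e:fix} says that
\begin{equation}\label{e:prox}
\ip{g(\bar x^s)}{a-\bar x^s}\le\mu\ip{\bar x^s-p^s}{a-\bar x^s}\qquad\text{for all }a\in\A .
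\end{equation}
Let $a^*$ be an equilibrium and put $q=\beta/\mu\le1/4$, with $\beta=0$ in case (i). Taking $a=a^*$ and using \eqref{e:vi} and monotonicity gives
\begin{equation}\label{e:prox2}
q\|\bar x^s-a^*\|^2\le\ip{\bar x^s-p^s}{a^*-\bar x^s}.
\end{equation}
By Lemma~\ref{l:settle}, it suffices to consider rounds in which $\|x_i^s-\bar x_i^s\|\le\nu_s$ for all $i,s$. In such a round, the profile played under signal $s$ is within $\varrho_s+\delta'$ of $\bar x^s$.

\textbf{Case (i).} For a large constant $C$, take $H=\lceil C\eps^{-2}\rceil$, $\pi_s=1/H$, and $\varrho_s=\delta=\eps^2/C$ for $s\ge1$. Theorem~\ref{t:reg} gives $\eps$-consistency. Let $\eta=\delta+\delta'\le D$. By \eqref{e:prox2},
\[
\|\bar x^s-p^s\|^2+\|\bar x^s-a^*\|^2\le\|p^s-a^*\|^2\le\|\bar x^{s-1}-a^*\|^2+3D\eta .
\]
By \eqref{e:prox}, $\Gap(\bar x^s)\le\mu D\|\bar x^s-p^s\|$. Summing over $s$ and using the Cauchy--Schwarz inequality,
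\[
\frac1H\sum_s\Gap(\bar x^s)\le\mu D\sqrt{D^2/H+3D\eta}\le\eps/2 .
\]
The function $\Gap$ is $(G+LD)$-Lipschitz, so $\E[\Gap(a_k)\mid\F_k]\le\eps$. Finally, $\nu_s=\Theta(\zeta\eps^4)$ and $1/\alpha_s=\mathcal O(\zeta^{-2}\eps^{-12})$. Substituting into \eqref{e:R} gives the stated number of sweeps.

\textbf{Case (ii).} Put $D_s=D(1+q)^{-s/2}$. For a large constant $C$, let $H\ge1$ be the least integer with $C\sqrt H D_H\le\eps$. Then $H=\mathcal O(\log(2/\eps))$ and $1/D_H=\mathcal O(\sqrt H/\eps)$. For $s\ge1$, take
\[
\pi_s\propto(1+q)^s,\qquad\varrho_s=qD_s/5,
\]
and choose $\delta$ so that $\delta'=qD_H/5$. Then $\delta\le r$, $\pi_sD_s^2=\pi_HD_H^2$, and $q/(1+q)\le\pi_H\le1$.

Inequality \eqref{e:prox2} implies $(1+q)\|\bar x^s-a^*\|\le\|p^s-a^*\|$. If $\|\bar x^{s-1}-a^*\|\le D_{s-1}$, the right side is at most $(1+2q/5)D_{s-1}\le\sqrt{1+q}\,D_{s-1}$. So $\|\bar x^s-a^*\|\le D_s$ for all $s$, and
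\[
\Err_k^2\le\sum_s\pi_s(3D_s)^2\le9HD_H^2\le\eps^2 .
\]
Strong monotonicity implies $\beta$-strong concavity in each player's own action. Since $\sum_s\pi_sD_s\le\sqrt HD_H$, the bound of Theorem~\ref{t:reg} is $\mathcal O(\sqrt HD_H)$, which is at most $\eps$. Finally,
\[
\frac1{\alpha_s\pi_s}=\mathcal O\Big(\frac{H^2}{\zeta^2\delta^2\pi_sD_s^2}\Big)=\mathcal O\Big(\frac{H^2}{\zeta^2D_H^4}\Big)=\mathcal O\Big(\frac{H^4}{\zeta^2\eps^4}\Big).
\]
Substituting into \eqref{e:R} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:imp}}

We construct all loss processes on one probability space, which carries the signals, the private draws, and independent uniform variables that generate the payoff noise. The \textit{mixed action} of player $i$ in round $k$ is the conditional law of $a_{i,k}$ given $\F_k$. It depends only on $k$ and on the player's own past information. Hence, while $i$ is not served, its mixed actions are unaffected by who else is served.

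A loss process \textit{ends by $T$} if it serves nobody after the deterministic round $T$. It then also ends by any later round, which lets us insert idle periods.

\begin{lemma}\label{l:force}
Let $\LL$ be a loss process that ends by $T$, and let $\mathcal P$ be a set of players with $\eps$-consistent rules. Let $\mathsf A$ be a condition on the mixed actions outside $\mathcal P$, and $\mathsf B$ a condition on those in $\mathcal P$. Suppose there are fixed actions $a_i'$ and a number $c>|\mathcal P|\eps$ such that
\[
\sum_{i\in\mathcal P}\E[u_i(a_i',a_{-i,k})-u_i(a_k)\mid\F_k]\ge c
\]
whenever $\mathsf A$ holds and $\mathsf B$ fails. Then for every $\eta>0$ there is a loss process $\LL'$, ending by some $T'>T$, with the following properties. It agrees with $\LL$ up to $T$. After $T$ it serves only $\mathcal P$, and it does so at least once. With probability at least $1-\eta$, $\mathsf B$ holds under $\LL'$ in every round $k>T'$ in which $\mathsf A$ holds.
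\end{lemma}

\begin{proof}
Serve $\mathcal P$ in round $T+1$ and in every later round in which $\mathsf A$ holds and $\mathsf B$ fails. On the event that there are infinitely many such rounds, the law of large numbers for martingales shows that the average regrets of the players in $\mathcal P$ have a sum whose lower limit is at least $c$. This contradicts $\eps$-consistency, so the event has probability zero. Choose $T'$ so that a service after $T'$ has probability at most $\eta$, and cancel all services after $T'$.
\end{proof}

The equilibrium of \eqref{e:g2} satisfies $|x^*|\le1/128$. So $|x|\ge1/2$ implies $(x-x^*)^2>0.242$.

\begin{proof}[Proof of Theorem~\ref{t:imp}(i)]
Let $\bar x_k,\bar y_k$ be the means of the mixed actions. Let $\LL_0$ serve nobody. Under $\LL_0$, the sequence $\bar y_k$ does not depend on $\theta$. The game is invariant under $(x,y,\theta)\mapsto(-x,-y,-\theta)$. We may therefore assume that the random set $J=\{k:\bar y_k\ge0\text{ under }\LL_0\}$ satisfies
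\[
\limsup_K\frac1K\sum_{k\le K}\PP(k\in J)\ge\frac12,
\]
and take $\theta=-1/4$. Consider the conditions
\[
\mathsf C_0:\ \bar y_k\ge0,\qquad \mathsf C_1:\ \bar x_k\ge\tfrac12,\qquad
\mathsf C_2:\ \bar y_k\le-\tfrac12,\qquad \mathsf C_3:\ \bar x_k\le-\tfrac12,
\]
with indices taken modulo $4$.

The rules are independent, so $\E[x_ky_k\mid\F_k]=\bar x_k\bar y_k$. The conditional regrets of the two players against an action $v\in\{-1,1\}$ are thus at least
\[
(v-\bar x_k)(\bar y_k-\theta)-\beta/2\qquad\text{and}\qquad(\bar y_k-v)\bar x_k-\beta/2 .
\]
Suppose $\mathsf C_{j-1}$ holds and $\mathsf C_j$ fails. In each of the four cases, the player to whom $\mathsf C_j$ refers has conditional regret at least $1/8-1/64>1/10$ against an endpoint determined by $j$.

Apply Lemma~\ref{l:force} for $j=1,2,\dots$, with $\mathsf A=\mathsf C_{j-1}$, $\mathsf B=\mathsf C_j$ and $\eta=2^{-j}/50$. This gives processes $\LL_j$ ending by rounds $T_j$. Stage $j$ does not serve the player to whom $\mathsf C_{j-1}$ refers, so it does not change the rounds in which $\mathsf C_{j-1}$ holds. By induction, with probability at least $1-1/50$, condition $\mathsf C_j$ holds under $\LL_j$ in all rounds $k\in J$ with $k>T_j$.

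Before starting stage $j+1$, stay idle until a round $K_j$ with $\sum_{T_j<k\le K_j}\PP(k\in J)\ge0.48K_j$. The limit process agrees with $\LL_j$ up to $K_j$. It is fair, because the stages serve the two players alternately. For odd $j$, Jensen's inequality gives
\[
\frac1{K_j}\sum_{k\le K_j}\E\|a_k-a^*\|^2\ge0.242\,(0.48-0.02)>\frac1{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:imp}(ii)]
Let $\omega_i$ be the whole sequence of private draws of player $i$. Its action is $\phi_{i,k}(\omega_i,h_i)$, where $h_i$ lists the rounds and values it has observed. There are countably many possible lists. By weak compactness and a diagonal argument, there is an infinite set $\mathcal K$ of rounds along which every $\phi_{i,k}(\cdot,h)$ converges weakly in $L^2$. Call the limit $\phi_i(\cdot,h)$.

For a finite deterministic loss pattern, let $h_1,h_2$ be the final lists. Put $X=\phi_1(\omega_1,h_1)$ and $Y=\phi_2(\omega_2,h_2)$, which lie in $[-1,1]$. Since $\omega_1$ and $\omega_2$ are independent, the products $\phi_{1,k}(\omega_1,h)\phi_{2,k}(\omega_2,h')$ converge weakly to the products of the limits. The pair $(h_1,h_2)$ takes finitely many values. Splitting according to its value shows that
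\[
x_k\to X,\qquad y_k\to Y,\qquad x_ky_k\to XY\qquad\text{weakly in $L^2$ along }\mathcal K .
\]
Let $Z$ be the best reply of player~1 to $Y$. By weak lower semicontinuity of the norm and strong concavity,
\begin{equation}\label{e:weak}
\liminf_{k\in\mathcal K}\E[u_1(Z,y_k)-u_1(x_k,y_k)]\ge\E[u_1(Z,Y)-u_1(X,Y)]\ge\tfrac\beta2\E(X-Z)^2 .
\end{equation}

Now append services of player~1 in rounds $k_1<k_2<\cdots$ of $\mathcal K$. This changes neither $Y$ nor $Z$. Let $X_n$ be the variable $X$ after $n-1$ of them have been appended. By \eqref{e:weak}, we can choose $k_n$ so late that the expected regret against $Z$ in that round is at least $\frac\beta2\E(X_n-Z)^2-1/n$. The rule is no-regret and utilities are bounded, so $\limsup_n\E\Reg_1(n)/n\le0$. Hence $\liminf_n\E(X_n-Z)^2=0$.

We have $|Z|=1$ whenever $|Y-\theta|\ge1/4$. So for any $\eta>0$, appending a finite positive number of services of player~1 achieves
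\[
\PP(|X|\ge1/2)\ge\PP(|Y-\theta|\ge1/4)-\eta .
\]
The best reply of player~2 to $X$ has modulus $1$ whenever $|X|\ge1/2$. By the same argument, appending services of player~2 achieves
\[
\PP(|Y-\theta|\ge1/4)\ge\PP(|X|\ge1/2)-\eta .
\]

For the empty pattern, $Y$ does not depend on $\theta$. So $\PP(|Y-\theta|\ge1/4)\ge1/2$ for one of the two values of $\theta$. Fix that value and alternate the two extensions, with the numbers $\eta$ summing to $0.04$. After each extension for player~1,
\[
\liminf_{k\in\mathcal K}\E(x_k-x^*)^2\ge\E(X-x^*)^2\ge0.242\cdot0.46>1/10 .
\]
Before continuing, stay idle until a round with $\E(x_k-x^*)^2\ge1/10$. The resulting pattern is deterministic and fair, and it has infinitely many such rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{t:tol}}

The idea is to force two players to become almost deterministic, so that the signal no longer helps them. A third player then shifts the equilibrium slightly, and alternating outages amplify the shift.

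\begin{proof}
Let $\beta=1/32$, $n=K+21$, $b=\beta^n$ and $\eta=(2^{K+3}b)^{1/2}$. For $\theta\in[-1/2,1/2]$, put $h(w)=\beta\max\{0,b-|w-\theta|\}$ and
\[
u_1=x(y-h(w))-\tfrac\beta2x^2,\qquad u_2=-xy-\tfrac\beta2y^2,\qquad u_3=-\tfrac12(w-\theta)^2 .
\]
Observed payoffs lie in $\{-2,2\}$. Since $h$ is $\beta$-Lipschitz, the game is $\frac\beta2$-strongly monotone and has the stated bounds. Its equilibrium is $w^*=\theta$, $y^*=\beta b/(1+\beta^2)$, $x^*=-\beta y^*$. Write $\|\cdot\|_k$ for the conditional $L^2$ norm given $\F_k$.

\textit{Choice of $\theta$.} Let $\LL_0$ serve everybody up to round $K$ and nobody afterwards. Under $\LL_0$, the law of $w_k$ is at most $2^K$ times the law obtained by replacing the $K$ observations of player~3 with fair coin flips. The latter law does not depend on $\theta$. Hence
\[
\int_{-1/2}^{1/2}\PP_\theta(|w_k-\theta|<b)\,d\theta\le2^{K+1}b .
\]
By Fatou's lemma, some $\theta$ has $\PP_\theta(|w_k-\theta|<b)\le\eta^2/2$ for infinitely many $k$. Fix this $\theta$, and let $J$ be the set of rounds with $\|h(w_k)\|_k\le\beta b\eta$ under $\LL_0$. By Markov's inequality, $\PP(k\in J)\ge1/2$ for infinitely many $k$.

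We now apply Lemma~\ref{l:force} $n+2$ times, with $\eps=0$ and total failure probability at most $1/6$.

\textit{Players 1 and 2 concentrate.} Take $\mathcal P=\{1,2\}$ and the fixed actions $0$. Put $S=\|(x_k,y_k)\|_k$. If $\|h(w_k)\|_k\le\beta b\eta$, the sum of their conditional regrets is
\[
\E[x_kh(w_k)\mid\F_k]+\beta S^2/2\ge\beta S(S/2-b\eta).
\]
This is bounded away from zero when $S>3b\eta$. So we can force $S\le3b\eta$ in all late rounds of $J$.

\textit{Player 3 moves.} Take $\mathcal P=\{3\}$ and the fixed action $\theta$. The conditional regret is $\|w_k-\theta\|_k^2/2$. So we can force $\|w_k-\theta\|_k\le b\eta$, and therefore $\|h(w_k)-\beta b\|_k\le b\eta$, in all late rounds.

\textit{The shift is amplified.} Put $v_0=0$. For odd $j$ let $v_j=(v_{j-1}-\beta b)/\beta$, and for even $j$ let $v_j=-v_{j-1}/\beta$. The distance of $v_j$ from $x^*$ (for odd $j$) or from $y^*$ (for even $j$) is $y^*\beta^{-j}$. In particular, $v_j\in[-1,1]$ for $j\le n$.

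Put $e_j=3b\eta(4/\beta)^j$. Let $\mathsf C_j$ be the condition $\|x_k-v_j\|_k\le e_j$ for odd $j$, and $\|y_k-v_j\|_k\le e_j$ for even $j$. We already have $\mathsf C_0$ in all late rounds of $J$.

For odd $j$, put $V=(y_k-h(w_k))/\beta$. Up to a term that does not involve $x$, we have $u_1=-\frac\beta2(x-V)^2$. Under $\mathsf C_{j-1}$ and the bound for player~3,
\[
\|V-v_j\|_k\le(e_{j-1}+b\eta)/\beta\le e_j/3 .
\]
If $\mathsf C_j$ fails, the conditional regret of player~1 against $v_j$ is therefore
\[
\tfrac\beta2\big(\|x_k-V\|_k^2-\|v_j-V\|_k^2\big)\ge\beta e_j^2/6 .
\]
For even $j$, the same holds for player~2 with $V=-x_k/\beta$. So we can force $\mathsf C_1,\dots,\mathsf C_n$ in turn, in all late rounds of $J$.

Choose a late round $k$ with $\PP(k\in J)\ge1/2$, and serve everybody in all rounds after it. With probability at least $1/3$, condition $\mathsf C_n$ holds in round $k$. Since $e_n=3\eta4^n=3\cdot2^{-9}$, we then have
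\[
\Err_k\ge y^*\beta^{-n}-e_n=\frac{\beta}{1+\beta^2}-3\cdot2^{-9}>\frac1{64}.\qedhere
\]
\end{proof}

\section{The Application to Fog Computing}\label{s:fog}

Consider a resource market of the kind studied in \cite{liu}. Provider $i$ supplies $W_ia_i$ to the user markets, where $W_i$ has full column rank, and the total supply is $Wa=\sum_iW_ia_i$. Let the prices be $\bar P-\Xi Wa$, with $\Xi$ diagonal and positive, and let the costs $\kappa_i$ be convex with Lipschitz gradients. Then $u_i(a)=\ip{\bar P-\Xi Wa}{W_ia_i}-\kappa_i(a_i)$. For $\Delta=a-a'$,
\[
\ip{g(a)-g(a')}{\Delta}\le-\|\Xi^{1/2}W\Delta\|^2-\sum_i\|\Xi^{1/2}W_i\Delta_i\|^2 .
\]
The game is thus strongly monotone, and it remains so under sufficiently small smooth nonlinear changes of the prices. Theorem~\ref{t:rate}(ii) applies without any model of the outages, and each provider stores $\mathcal O(\log(2/\eps))$ supply vectors.

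The providers need the signal during outages too. It need not be transmitted, since they can share a random sequence in advance and index it by a common clock. What the analysis requires is that the network cannot anticipate the current signal or the current perturbations when it drops feedback.

\section{Conclusion}\label{s:conc}

This paper determined when players with small average regret can learn the equilibrium of every strictly monotone game under arbitrary feedback loss. With independent randomization they cannot. With a public signal they can, and in strongly monotone games the number of sweeps needed has the same exponent as the number of rounds needed without loss.

Our rules have an arbitrarily small regret tolerance rather than a vanishing one. Theorem~\ref{t:tol} shows that this cannot be avoided if a finite-time guarantee is wanted. We do not know whether an exactly no-regret rule with a public signal can have the purely asymptotic guarantee of Theorem~\ref{t:conv}.

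\end{document}
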